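\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A seventh-order phase transition in the spherical $2+p$ spin glass model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Ehrenfest order of the transitions of the spherical $2+p$ spin
glass with $p\geq4$ in zero field. Four of its five transition lines are of
second or third order. The fifth, the continuous line between the FRSB and
1-FRSB phases, is of seventh order: the jump of the order parameter opens
linearly in temperature, yet six derivatives of the free energy are continuous.
We compute the jump of the seventh derivative, and find the exponent $7/3$ at
the end-point of the line. More generally, if the coefficients of a zero-field
spherical mixture are independent, have densities and decay exponentially, then
almost surely every transition in temperature has order $2$, $3$ or $7$.
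Fine-tuned mixtures realize the orders $11,15,19,\dots$
\end{abstract}

\maketitle

Two kinds of thermodynamic singularity are familiar in mean-field spin glasses.
A continuous freezing is of third order, as in the spherical model with pair
interactions \cite{KTJ}. A glass transition with one step of replica symmetry
breaking (1RSB) is of second order, as in the spherical $p$-spin model
\cite{CS}. Sums of several interactions also have transitions from one glassy
phase to another, and it is natural to ask whether these bring new
singularities.

Nieuwenhuizen \cite{N} found full replica symmetry breaking (FRSB) in spherical
mixtures. Crisanti and Leuzzi \cite{CL04} then drew the phase diagram of the
$2+p$ model and discovered the 1-FRSB phase, whose order parameter has both a
continuous part and a jump; see also \cite{CL06}. Along one line of their
diagram the jump closes continuously. They located this line but did not give
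the order of the transition, and we have not found it in later work. Rigorous
studies describe the Parisi measure \cite{T,AC,CP,JT} and, at zero temperature,
the phase diagram of two-term mixtures \cite{AZ}. The closest to ours is that of
Jagannath and Tobasco \cite{JT}, who control the support of the measure through
the convexity of the function $\psi$ defined below. For recent results on
transitions between glassy phases with Ising spins see \cite{Z,AL}.

In this Letter we prove that the transition on that line is of seventh order,
and that $2$, $3$ and $7$ are the only orders met on cooling a typical spherical
mixture. The division into regular and singular cases is modelled on the theory
of equilibrium measures of random matrices \cite{KM}.

\medskip
{\it The Model}.
The Hamiltonian ${\cal H}$ is the centered Gaussian field on the sphere
$\sum_i\sigma_i^2=N$ with covariance $N\xi(\sigma\cdot\sigma'/N)$. The mixture
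$\xi(q)=\sum_{p\geq2}c_pq^p$ has $c_p\geq0$ and radius of convergence larger
than one. There is no external field. We put
\begin{equation}
\psi(q)=\xi''(q)^{-1/2}
\end{equation}
and assume throughout that $\psi$ is not affine, which excludes in particular
the pure $2$-spin model. In the notation of \cite{CL04} the $2+p$ model is
$\beta^2\xi(q)=\mu_2q^2/2+\mu_pq^p/p$, so a change of temperature moves
$(\mu_2,\mu_p)$ along a ray.

Let $F(\beta)=\lim_N N^{-1}\mathbb E\ln\int e^{-\beta{\cal H}}d\sigma$, with
$d\sigma$ the uniform probability measure. To a probability measure $\nu$ with
compact support in $[0,1)$ associate
\begin{equation}
y(q)=\beta\int_q^1\nu([0,s])\,ds,\qquad
\varphi(q)=\int_0^q(q-s)\left[\xi''(s)-y(s)^{-2}\right]ds .
\end{equation}
The function $y$ is concave and equals $\beta(1-q)$ near $q=1$, and $\varphi''$
has the sign of $y-\psi$. We use two published results. The first is the
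Crisanti--Sommers formula \cite{CS,T,C},
\begin{equation}
\label{eq:CS}
F(\beta)=\frac\beta2\min_\nu{\cal P}(y),\qquad
{\cal P}(y)=\int_0^1\left[\xi''y+\frac1y-\frac1{\beta(1-q)}\right]dq .
\end{equation}
The second is that the minimizer, called the Parisi measure, exists, is unique,
and is characterized by being carried by the maximum points of its own $\varphi$
\cite[Proposition 2.1]{T}.

We say that $F$ has a transition of {\it order $n$} at $\beta_c$ if on the two
sides of $\beta_c$ it coincides with two functions, each analytic in a full
neighborhood of $\beta_c$, whose difference has a zero of order exactly $n$
there. The $n$th derivative of $F$ is then the first to jump. We write
$\delta=\beta-\beta_c$ and $\tau=\delta/\beta_c$.

The paramagnetic (PM), 1RSB, FRSB and 1-FRSB phases are those in which the
Parisi measure has support $\{0\}$, $\{0,v\}$, $[0,u]$ and $[0,u]\cup\{v\}$,
where $0<u<v$.

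\medskip
{\bf Theorem 1.} {\it Consider the $2+p$ model with $p\geq4$ along any ray
$\mu_p/\mu_2\in(0,\infty)$.

(i) Apart from two exceptional points of the $(\mu_2,\mu_p)$ plane, every
singularity of $F$ is one of the following transitions.}
\begin{center}
\begin{tabular}{l@{\qquad}c}
\hline
Transition & Order\\
\hline
PM -- 1RSB & $2$\\
FRSB -- 1-FRSB, with $v-u$ positive at the transition & $2$\\
PM -- FRSB & $3$\\
1RSB -- 1-FRSB & $3$\\
FRSB -- 1-FRSB, with $v-u\to0$ & $7$\\
\hline
\end{tabular}
\end{center}
{\it (ii) The seventh-order transitions form the line
\begin{equation}
\label{eq:line}
r=\frac{p-3}{p-3+3m},\qquad
\mu_2=\frac{p}{3(p-2)(1-r)^2},\qquad
\mu_p=\frac{2(p-3)}{p(p-1)}\,\frac{\mu_2}{r^{p-2}},\qquad 0<m<1 .
\end{equation}
The 1-FRSB phase lies on its cold side. There
$v-u=\frac53\,\frac{1-r}{1-m}\,\tau+O(\tau^2)$ and
\begin{equation}
\label{eq:seven}
F-F_{\rm FRSB}=\frac{3125}{162}\,
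\frac{p^2m^6}{(p-3)^2(1-m)^7}\,\frac{\tau^7}{7!}+O(\tau^8),
\end{equation}
where $F_{\rm FRSB}$ is the analytic continuation of $F$ from the warm side.

(iii) One exceptional point is the end-point $m=1$ of this line. As
$\tau\to0^\pm$, $F$ differs there from an analytic function by
\begin{equation}
\label{eq:end}
\frac{A_\pm}{2}\left[\frac{2(p-3)}{p}\right]^{1/3}|\tau|^{7/3}+O(|\tau|^{8/3}),
\qquad A_-=\frac9{14},\qquad
A_+=-\frac{93}{203}\left(\frac{54}{29}\right)^{1/3}.
\end{equation}
The other is the junction of the PM--1RSB and PM--FRSB lines, where $F$ is not
twice differentiable.}

\medskip
For $p=4$, Eq.~(\ref{eq:line}) is the continuous line of \cite{CL04}. Additional
interactions allow more complicated phases, but typically no new orders.

\medskip
{\bf Theorem 2.} {\it (i) Let the $c_p$, $p\geq2$, be independent random
variables with densities, and suppose that $0\leq c_p\leq C\rho^p$ for constants
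$C$ and $\rho<1$. Almost surely, at every $\beta>0$ the function $F$ is either
analytic or has a transition of order $2$, $3$ or $7$.

(ii) For every odd $k\geq1$ there is a mixture with a transition of order
$2k+5$.}

\medskip
The number seven can be anticipated from the identity
\begin{equation}
\label{eq:square}
\xi''y+\frac1y=\frac2\psi+\frac{(y-\psi)^2}{\psi^2y},
\end{equation}
which turns (\ref{eq:CS}) into a least-squares fit of $\psi$ by a concave
function. In the FRSB phase the fit is exact up to the largest overlap. When
that overlap has passed an inflection point of $\psi$ by $\epsilon$, a stretch
of $\psi$ must be replaced by a segment. The error is of size $\epsilon^3$ over
a length of order $\epsilon$, and so costs $\epsilon^7$. To prove the theorems
we construct the minimizer on both sides of each transition and compare the two
solutions.

\medskip
{\it The support of the order parameter}.
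Let $\nu$ be the Parisi measure. Its support contains $0$. Otherwise $y$ would
be constant up to $s=\min{\rm supp}\,\nu>0$, so $\varphi''$ would increase
strictly to $\varphi''(s)\leq0$, contradicting $\varphi'(0)=\varphi'(s)=0$.
Hence $\varphi\leq0$, and $\nu$ is carried by $Z=\{\varphi=0\}$. This set is
compact in $[0,1)$, since $\varphi\to-\infty$ as $q\to1$. On $Z$ we have
$\varphi'=0$ and $y\leq\psi$. A {\it gap} is a component of $[0,\max Z]\setminus
Z$, and $y$ is affine on each gap. The following count is a version of the one
in \cite{JT}.

\medskip
{\bf Lemma 1.} {\it The number of gaps is at most the number of maximal
intervals on which $\psi$ is convex. In particular $Z$ is a finite union of
points and intervals. On its intervals $y=\psi$, and they belong to
${\rm supp}\,\nu$.}

{\it Proof.} By analyticity $(0,1]$ splits into finitely many intervals on which
$\psi$ is alternately strictly convex and strictly concave. In a gap,
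$\varphi''>0$ somewhere. Thus $\psi-y$ has a negative minimum inside the gap,
and this minimum lies in the closure of an interval of convexity. On such a
closure $\psi-y$ is convex, so $\{\psi<y\}$ is connected. This set avoids $Z$,
so it meets at most one gap. On an interval of $Z$ we have $\varphi''=0$, that
is $y=\psi$, and $\nu$ has density $-\psi''/\beta$. \hfill$\square$

\medskip
Let $q_0$ be the right end of the last interval of $Z$, or $q_0=0$ if $Z$ is
finite. Let $q_1<\dots<q_n$, $n\geq0$, be the atoms of $\nu$ above $q_0$. By
{\it isolated atoms} we mean $q_1,\dots,q_n$, together with $q_0$ when $q_0=0$.
We call $\beta$ {\it regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] $\varphi$ has no zero in $(q_0,1)$ other than $q_1,\dots,q_n$.
\item[(R2)] $\varphi''<0$ at the isolated atoms.
\item[(R3)] If $q_0>0$, then $\psi''(q_0)<0$.
\end{itemize}
Condition (R2) is the positivity of the replicon eigenvalues. If $q_0>0$, then
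(R3) implies $y'(q_0+)<\psi'(q_0)$, for otherwise $y>\psi$ and $\varphi>0$ just
above $q_0$.

We call $\beta$ {\it simple} if exactly one of the conditions fails, at exactly
one point, and in the corresponding way below.
\begin{itemize}
\item[(A)] There is one additional zero $w$, and $\varphi''(w)<0$.
\item[(B)] One isolated atom $q_j$ has $\varphi''(q_j)=0$, and
$y'(q_j+)<\psi'(q_j)$. If $q_j>0$, then also $\psi'(q_j)<y'(q_j-)$ and
$\psi''(q_j)\neq0$.
\item[(C)] The point $q_0>0$ is a zero of $\psi''$ of odd order $k$, and
$y'(q_0+)<\psi'(q_0)$.
\end{itemize}

{\bf Theorem 3.} {\it At a regular $\beta$ the function $F$ is analytic. At a
simple $\beta$ it has a transition of order $2$ in case (A), of order $3$ in
case (B), and of order $2k+5$ in case (C).}

\medskip
The hypotheses concern a single temperature. That a change of temperature
crosses the transition transversally is part of the proof, which takes the next
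four sections.

\medskip
{\it Following a solution in temperature}.
On a gap $(u,v)$, the conditions $\varphi=\varphi'=0$ at both ends say that the
end values $Y_0,Y_1$ of $y$ solve
\begin{equation}
\label{eq:gap}
\int_0^1\theta^i\left\{\xi''\big(u+\theta(v-u)\big)
-\big[(1-\theta)Y_0+\theta Y_1\big]^{-2}\right\}d\theta=0,\qquad i=0,1 .
\end{equation}
With the weights $1-\theta,\theta$ in place of $1,\theta$, the Jacobian in
$(Y_0,Y_1)$ is a positive definite Gram matrix. Every solution therefore
continues analytically in $(u,v)$. We denote the resulting affine function by
$\ell_{u,v}$. This includes the solution $Y_0=Y_1=\psi(u)$ at $u=v$. Near it,
the values $\psi(u),\psi(v)$ solve (\ref{eq:gap}) up to $O((v-u)^2)$, so
\begin{equation}
\label{eq:short}
Y_0=\psi(u)+O((v-u)^2),\qquad Y_1=\psi(v)+O((v-u)^2).
\end{equation}
By (\ref{eq:gap}), $\psi-\ell_{u,v}$ changes sign at least twice in $(u,v)$.
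If its signs are $+,-,+$, then $\varphi$ is successively concave, convex and
concave, and hence $\varphi<0$ on $(u,v)$.

A {\it chain} has nodes $t_0\leq\dots\leq t_n<1$. It equals
$\ell_{t_{i-1},t_i}$ between consecutive nodes and $\beta(1-q)$ above $t_n$, and
is required to be continuous at $t_1,\dots,t_n$. The bottom node is either
{\it pinned}, $t_0=0$, or {\it free}, with the condition
$y(t_0+)=\psi(t_0)+\eta$. The parameter $\eta$ is zero unless stated otherwise.
There is one equation for each moving node. Given a chain at
$(\beta,\eta)=(\beta_c,0)$, put
\begin{equation}
b_i=y'(t_i-)-y'(t_i+),\qquad \kappa_i=y(t_i)^{-2}-\xi''(t_i).
\end{equation}
The slope is understood to be $\psi'$ on a piece of length zero and to the left
of a free bottom node. At the nodes concerned $\kappa_i=0$. On each piece,
$\varphi$ is defined by $\varphi''=\xi''-y^{-2}$ with $\varphi=\varphi'=0$ at
the nodes.

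\medskip
{\bf Lemma 2.} {\it Suppose that $b_i\geq0$, $\kappa_i\geq0$ and
$b_i+\kappa_i>0$ at every moving node.

(a) The chain continues analytically in $(\beta,\eta)$. At $(\beta_c,0)$, the
$\eta$-derivatives of $t_1,\dots,t_n$ and of the affine pieces of positive
length vanish.

(b) Suppose moreover that $b_i>0$ at every moving node. Let $j$ be the largest
index with $\kappa_j=0$, or $j=0$ if there is none. At $(\beta_c,0)$, the nodes
$t_i$ with $i<j$ and the pieces of positive length below $t_j$ have zero
$\beta$-derivative. The number $\alpha=(\partial_\beta y)(t_j+)$ is nonzero, and
$\partial_\beta\varphi$ vanishes in $(t_j,1)$ only at the nodes.}

{\it Proof.} Let a dot denote a first variation, taken at fixed $q$ for
functions. On a piece of positive length $\dot y$ is affine, and
\begin{equation}
\label{eq:lin1}
\dot\varphi''=2\dot y/y^3,\qquad \dot\varphi(t_i)=0,\qquad
\dot\varphi'(t_i)=\kappa_i\dot t_i
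\end{equation}
at its nodes. The linearized chain equations are
\begin{equation}
\label{eq:lin2}
\dot y(t_i+)-\dot y(t_i-)=b_i\dot t_i\quad(i\geq1),\qquad
\dot y(t_0+)=b_0\dot t_0+\dot\eta\quad(\mbox{free bottom}),
\end{equation}
with $\dot y=\dot\beta(1-q)$ above $t_n$. By (\ref{eq:short}), a piece of length
zero enters them with $\dot y=0$. Integrate $\dot\varphi''\dot y$ by parts twice
on each piece. Since $\kappa_0\dot t_0=0$, we get for every $h\leq n$
\begin{equation}
\label{eq:energy}
\int_{t_0}^{t_h}\frac{2\dot y^2}{y^3}\,dq+\sum_{i=1}^h\kappa_ib_i\dot t_i^{\,2}
=\kappa_h\dot t_h\,\dot y(t_h+).
\end{equation}
If $\dot\beta=0$, the case $h=n$ gives $\dot y=0$, and hence $\dot\varphi=0$.
Then $b_i\dot t_i=\kappa_i\dot t_i=0$ for $i\geq1$, and $b_0\dot t_0=-\dot\eta$
at a free bottom. Thus the Jacobian of the chain equations is invertible, and
(a) follows from the implicit function theorem.

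For (b) take $\dot\beta=1$ and $\dot\eta=0$. The case $h=j$ of
(\ref{eq:energy}), with (\ref{eq:lin2}), gives the first assertion. Also
$\dot\varphi=\dot\varphi'=0$ at $t_j$. If $j=n$, then $\alpha=1-t_n>0$. If $j<n$
and $\alpha=0$, then $\dot y$ does not change sign on the next piece, and
$\dot\varphi(t_{j+1})=0$ forces it to vanish there. It follows that
$\dot t_{j+1}=0$ and $\dot y(t_{j+1}+)=0$. Repeating this gives $1-t_n=0$, which
is false. Hence $\alpha\neq0$.

We finish with a sign-alternation argument of the kind used for splines
\cite{BdB}. Suppose that $\dot y(t_i+)>0$ and $\dot\varphi'(t_i)\geq0$, where
$j\leq i<n$. Since $\dot\varphi$ returns to zero at $t_{i+1}$, the affine
function $\dot y$ changes sign, and $\dot\varphi$ is first convex and then
concave. So $\dot\varphi>0$ inside the piece, $\dot\varphi'(t_{i+1})<0$ and
$\dot y(t_{i+1}-)<0$. Now (\ref{eq:lin1}) gives $\dot t_{i+1}<0$, and
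(\ref{eq:lin2}) gives $\dot y(t_{i+1}+)<0$. These are the starting inequalities
with the signs reversed, so by linearity the argument applies to all pieces from
$t_j$ to $t_n$. Above $t_n$ we have $\dot y=1-q>0$, hence
$\dot\varphi'(t_n)\geq0$ and $\dot\varphi>0$. \hfill$\square$

\medskip
We apply the lemma to chains that reproduce the upper part of the minimizer at
$\beta_c$. Below the chain we keep the function $y$ of that minimizer, except
that its last stretch $y=\psi$ is lengthened or shortened to reach the chain. We
call the result a {\it branch}. Its free energy $\beta{\cal P}(y)/2$, written as
a sum of oriented integrals between nodes, is analytic in $\beta$.

When its nodes are in order, a branch defines a signed measure by
$\beta\nu([0,q])=-y'(q+)$, and $\varphi=0$ on the support of $\nu$. It is
therefore the minimizer if $\nu\geq0$ and $\varphi\leq0$. Most of these
inequalities persist from $\beta_c$. Positive atoms stay positive, and $\varphi$
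stays negative away from its zeros at $\beta_c$. Near a node it is enough that
$y\leq\psi$. This persists if $\kappa_i>0$. If $\kappa_i=0$ and the adjacent
piece leaves $\psi$ at a nonzero angle, it holds on that side as soon as it
holds at the node itself. We refer to these remarks as {\it persistence}.

At a regular $\beta_c$, take the chain with nodes $q_0,\dots,q_n$, pinned if
$q_0=0$ and free otherwise. By persistence its branch is the minimizer for all
nearby $\beta$, so $F$ is analytic.

At a simple $\beta_c$ the same nodes define a branch $y^0$, and we shall
construct a second branch $y^1$. Superscripts also label their measures, their
functions $\varphi$ and their free energies. To compare two branches
$y,\tilde y$ at the same $\beta$, expand $1/\tilde y$ about $y$ and integrate
$\varphi''(\tilde y-y)$ by parts twice. This gives the exact formula
\begin{equation}
\label{eq:compare}
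{\cal P}(\tilde y)-{\cal P}(y)
=\int_0^1\frac{(\tilde y-y)^2}{y^2\tilde y}\,dq-\beta\int\varphi\,d\tilde\nu .
\end{equation}

\medskip
{\it The birth of an atom: second order}.
In case (A), let $y^1$ be the branch with an additional node at $w$. This node
has $b=0$ and $\kappa>0$, so Lemma 2(a) applies. Call its position $w_\beta$.
By persistence, for both signs of $\delta$ we have $\nu^0\geq0$ and
$\varphi^1\leq0$ everywhere, while $\nu^1\geq0$ away from $w_\beta$ and
$\varphi^0\leq0$ away from a neighborhood of $w$.

By Lemma 2(b), $\gamma=\partial_\beta\varphi^0(w)$ is nonzero. Both
$\varphi^0(w_\beta)$ and the maximum of $\varphi^0$ near $w$ equal
$\gamma\delta+O(\delta^2)$. Hence $y^0$ is the minimizer when $\gamma\delta<0$.

Since $\varphi^1(w_\beta)=0$, the definition of $\varphi$ and the
Cauchy--Schwarz inequality give $\int(y^0-y^1)^2\geq c\delta^2$ for some $c>0$.
Using (\ref{eq:compare}) in both directions, we obtain, with another $c'>0$,
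\begin{equation}
c'\delta^2\leq{\cal P}(y^0)-{\cal P}(y^1)
\leq\beta\,\nu^1(\{w_\beta\})\,\varphi^0(w_\beta).
\end{equation}
So the new atom has positive mass when $\gamma\delta>0$, and $y^1$ is then the
minimizer. The left inequality holds for both signs of $\delta$. The analytic
function $F^0-F^1$ therefore has a zero of order exactly two.

\medskip
{\it The opening of an atom: third order}.
In case (B), put $b_+=\psi'(q_j)-y'(q_j+)>0$ and, if $q_j>0$,
$b_-=y'(q_j-)-\psi'(q_j)>0$. Near $q_j$ (to its right, if $q_j=0$) the function
$\psi$ is strictly concave or strictly convex.

If $\psi$ is concave, the atom opens into an interval. We define $y^1$ by
keeping $y$ on $[0,q_j]$, setting $y^1=\psi$ on $[q_j,t]$, and continuing with
the chain whose free bottom node $t$ starts from $q_j$. If $\psi$ is convex, the
atom splits in two. We define $y^1$ by doubling the node $q_j$ into
$t'\leq t$, with $t'$ pinned if $q_j=0$. Lemma 2 applies in both cases.

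By Lemma 2(b), both $y^0$ and $y^1$ are stationary to first order below $q_j$,
and $t'=q_j+O(\delta^2)$. Above $q_j$ their first variations solve the same
linear problem, that of a chain with a free bottom at $q_j$. They therefore
coincide and share the number $\alpha\neq0$. Let $s$ be the position of the atom
$q_j$ in the branch $y^0$. From (\ref{eq:lin2}),
\begin{equation}
t-q_j=\frac{\alpha\delta}{b_+}+O(\delta^2),\qquad
y^0(s)-\psi(s)=\omega\alpha\delta+O(\delta^2).
\end{equation}
Here $\omega=1$ and $s=0$ if $q_j=0$. Otherwise $\omega=b_-/(b_++b_-)$ and
$s-q_j=\alpha\delta/(b_++b_-)+O(\delta^2)$.

If $\alpha\delta<0$, persistence shows that $y^0$ is the minimizer. If
$\alpha\delta>0$, the new piece of $y^1$ has positive length. In the concave
case it carries a positive measure and $\varphi^1=0$ on it. In the convex case
$\psi-\ell_{t',t}$ is strictly convex and changes sign twice. It thus has signs
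$+,-,+$ and is positive at both ends. If $q_j=0$, the atom at the origin is
positive, because $\psi'(0)<0$ for a decreasing, strictly convex $\psi$. In each
case persistence shows that $y^1$ is the minimizer.

For $\alpha\delta>0$, the difference $y^0-y^1$ is, up to a uniform
$O(\delta^2)$, a triangle of height $\omega\alpha\delta$ on the base $[q_j,t]$.
Moreover $\int\varphi^1d\nu^0=O(\delta^4)$, because
$(\varphi^1)''=O(\delta^2)$ on the new piece and all other nodes agree up to
$O(\delta^2)$. So (\ref{eq:compare}) gives
\begin{equation}
F^0-F^1=\frac{\beta_c\,\omega^2(\alpha\delta)^3}{6\,b_+\psi(q_j)^3}+O(\delta^4),
\end{equation}
and the order is three.

\medskip
{\it The passage through an inflection point: seventh order}.
In case (C) write $r=q_0$, and let $T$ be the tangent to $\psi$ at $r$. Since
$\psi=y$ is concave just below $r$ and $k$ is odd,
\begin{equation}
\psi(q)=T(q)+c\,(q-r)^{k+2}+O((q-r)^{k+3}),\qquad c>0 .
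\end{equation}
Let $t(\beta,\eta)$ be the free bottom node of the chain. By Lemma 2(b),
$\partial_\beta t=\alpha/b_0\neq0$. On the side of $\beta_c$ where
$t(\beta,0)<r$, the branch $y^0$ is the minimizer. On the other side it is not
concave, and we insert a short gap $(u,v)$ around $r$.

Put $v=r+\epsilon$, $u=r-\lambda\epsilon$ and $z=(q-r)/\epsilon$. Substitute
$\ell_{u,v}=T+c\,\epsilon^{k+2}L(z)$ in (\ref{eq:gap}) and divide by
$\epsilon^{k+2}$. By the implicit function theorem the affine function $L$ is
analytic in $(\epsilon,\lambda)$. At $\epsilon=0$ it is the orthogonal
projection of $z^{k+2}$ on the affine functions in $L^2[-\lambda,1]$.

We must impose $\ell_{u,v}(u)=\psi(u)$. For a smooth function $g$ on $[0,1]$,
the value at $0$ of its affine projection is $\int_0^1(4-6\theta)g\,d\theta$,
and
\begin{equation}
g(0)-\int_0^1(4-6\theta)g\,d\theta=\int_0^1\theta(1-\theta)^2g''\,d\theta .
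\end{equation}
After division by $\epsilon^{k+2}$, the condition at $\epsilon=0$ thus reads
\begin{equation}
\int_0^1\theta(1-\theta)^2\big[\theta-\lambda(1-\theta)\big]^k\,d\theta=0 .
\end{equation}
The left side is positive at $\lambda=0$, has negative derivative and tends to
$-\infty$. It has a unique root $\lambda_k>0$, which is simple. Hence
$\lambda$ continues to an analytic function of $\epsilon$, and so does
\begin{equation}
\eta(\epsilon)=\ell_{u,v}(v)-\psi(v)=O(\epsilon^{k+2}).
\end{equation}
The equation $r+\epsilon=t(\beta,\eta(\epsilon))$ now has an analytic solution
$\epsilon=\alpha\delta/b_0+O(\delta^2)$. We let $y^1$ follow $\psi$ up to $u$,
then $\ell_{u,v}$ up to $v$, and then the chain with parameters
$(\beta,\eta(\epsilon))$.

For small $\epsilon>0$ this branch is the minimizer. Indeed,
$\psi-\ell_{u,v}$ vanishes at $u$ and changes sign at least twice in $(u,v)$.
Its derivative decreases strictly up to $r$ and then increases strictly. So the
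derivative is positive at $u$, the function has signs $+,-,+$, and $\eta<0$.
This gives a positive atom at $u$ and $\varphi^1<0$ in the gap. Persistence
applies at $v$ and above.

We now use (\ref{eq:compare}) with $y=y^0$ and $\tilde y=y^1$. The two branches
agree below $u$. The bottom node $t(\beta,0)$ of $y^0$ is within $O(\eta)$ of
$v$, and the stretch between these two points contributes $O(\eta^3)$. By Lemma
2(a), the higher nodes and the affine pieces of the two chains differ by
$O(\eta\delta)$, so they contribute $O(\eta^2\delta^2)$ to both terms of
(\ref{eq:compare}). Finally $\varphi^0(v)=O(\eta^3)$, because $\varphi^0$ and
its first two derivatives vanish at $t(\beta,0)$. All these errors are
$O(\delta^{2k+6})$. What remains is the integral of
$(\ell_{u,v}-\psi)^2/(\psi^2\ell_{u,v})$ over the gap:
\begin{equation}
\label{eq:general}
F^1-F^0=\frac{\beta_c\,c^2I_k}{2\,\psi(r)^3}\,\epsilon^{2k+5}+O(\delta^{2k+6}),
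\qquad I_k=\int_{-\lambda_k}^1\big[z^{k+2}-L(z)\big]^2dz>0,
\end{equation}
with $L$ taken at $\epsilon=0$. This completes the proof of Theorem 3. For an
ordinary inflection point, $k=1$, the constants are
\begin{equation}
\label{eq:constants}
\lambda_1=\frac23,\qquad L(z)=\frac z2+\frac1{27},\qquad I_1=\frac{625}{20412}.
\end{equation}

\medskip
{\it The transition lines of the $2+p$ model}.
Here $a(q)=-q\psi'/\psi$ increases from $0$ to $(p-2)/2$ on $[0,\infty)$ and
satisfies $qa'=a(p-2-2a)$. It follows that
\begin{equation}
\label{eq:a}
q^2\psi''/\psi=a\,(3a-p+3).
\end{equation}
Thus $\psi$ is strictly concave up to the point $r$ where $a=(p-3)/3$, and
strictly convex beyond it. Differentiating (\ref{eq:a}) at $r$ gives
$r^3\psi'''/\psi=pa^2>0$.

By Lemma 1 there is at most one gap $(u,v)$. If there is one, it contains a
point $s\geq r$ with $\psi(s)<y(s)$. Intervals of $Z$ lie in $[0,r]$, so
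$Z=[0,u]$ or $Z=[0,u]\cup\{v\}$, with $0\leq u\leq r$. In the second case
$\psi(v)>y(v)$ and $u<r$. For if $\psi(v)=y(v)$, or if $u=r$, the convexity of
$\psi-y$ on $[r,1]$ would give $\psi<y$ between that end and $s$, and hence
$\varphi>0$ next to that end.

Regularity can therefore fail in only three ways.
\begin{itemize}
\item The point $v$ has zero mass. This is case (A). It separates PM from 1RSB
if $u=0$, and FRSB from 1-FRSB if $u>0$.
\item We have $u=0$ and $\varphi''(0)=0$. Since $\psi'(0)=0>y'(0+)$, this is
case (B) with $\psi$ concave. It separates PM from FRSB, or 1RSB from 1-FRSB.
\item We have $Z=[0,r]$. The atom at $r$ has mass $1-m$, where
$m=-\psi'(r)/\beta\in(0,1]$. If $m<1$, this is case (C) with $k=1$.
\end{itemize}
The point is simple unless $m=1$ in the third case, or the first two failures
occur together. In the latter event $\nu=\delta_0$ and $\mu_2=1$, and
$\beta^2\varphi=\beta^2\xi(q)+q+\ln(1-q)$ is nonpositive with a zero $v>0$. This
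determines $\mu_p$. Theorem 3 now gives Theorem 1(i).

In the third case $\psi(r)=\beta(1-r)$, so $m=a(1-r)/r$ and
$\beta^2\xi''(r)=(1-r)^{-2}$. Also
$\xi''(r)/\xi''(0)=(p-2)/(p-2-2a)=3(p-2)/p$. These relations are equivalent to
(\ref{eq:line}). Conversely, if (\ref{eq:line}) holds with $0<m\leq1$, take
$y=\psi$ on $[0,r]$ and $y=\beta(1-q)$ above $r$. This function is concave and
lies below $\psi$ on $(r,1]$, so it is the minimizer and $Z=[0,r]$.

The chain has a single node, with $\alpha=1-r$ and $b_0=\beta_c(1-m)$. With
$c=\psi'''(r)/6$ we obtain
\begin{equation}
\label{eq:K}
\epsilon=\frac{1-r}{1-m}\,\tau+O(\tau^2),\qquad
\frac{c\,\psi(r)^2}{\beta_c^3}=\frac{p\,m^3}{2(p-3)} .
\end{equation}
Inserting (\ref{eq:K}) and (\ref{eq:constants}) in (\ref{eq:general}) gives
(\ref{eq:seven}). Since $v-u=(1+\lambda)\epsilon$, this proves Theorem 1(ii).

\medskip
{\it The two exceptional points}.
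At $m=1$ the tangent at $r$ is $T(q)=\beta_c(1-q)$. The function
$B(q)=\psi(q)/(1-q)$ is strictly increasing, because
$(1-q)^2B'=\psi+(1-q)\psi'$ has its unique minimum, zero, at $r$. Put
$d=\delta(1-r)=\tau\psi(r)$. In view of (\ref{eq:square}), we compare
${\cal P}$ with the analytic function obtained by inserting $\psi$ on $[0,r]$
and $\beta(1-q)$ on $(r,1]$. Let $\Delta$ be the difference.

For $\delta<0$ the minimizer follows $\psi$ up to the point $t<r$ where
$B(t)=\beta$, and equals $\beta(1-q)$ afterwards. Its concavity and the bound
$y\leq\psi$ follow from the monotonicity of $B$. Since
$r-t=(|d|/c)^{1/3}+O(|d|^{2/3})$,
\begin{equation}
\Delta=\frac{|d|^{7/3}}{c^{1/3}\psi(r)^3}\int_0^1(1-z^3)^2dz+O(|d|^{8/3}),
\end{equation}
and the integral equals $9/14$.

For $\delta>0$ we use the short gap constructed above, followed directly by the
line $\beta(1-q)$. Since $L(1)=29/54$, continuity at $v$ gives
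$d=\frac{29}{54}c\epsilon^3+O(\epsilon^4)$. The slope in the gap is
$-\beta_c+c\epsilon^2/2+O(\epsilon^3)>-\beta$, so the atom at $v$ is positive.
Also $B(q)\geq B(v)>\beta$ for $q\geq v$, because $\eta<0$. This function is
therefore the minimizer, and
\begin{equation}
\Delta=\frac{c^2\epsilon^7}{\psi(r)^3}
\left[I_1-\int_0^1\Big(\frac{29}{54}-z^3\Big)^2dz\right]+O(\epsilon^8).
\end{equation}
The bracket equals $-899/6804$. Multiplying by $\beta/2$ and using the second
relation in (\ref{eq:K}), which also holds at $m=1$, we get (\ref{eq:end}).

At the other exceptional point, the function $\varphi$ of $\nu=\delta_0$ is
nonpositive for $\delta\leq0$, so there $F=\beta^2\xi(1)/2$. For $\delta>0$ its
value at $v$ is positive and of order $\delta$. Apply (\ref{eq:compare}), which
holds for any trial measure $\tilde\nu$, to $(1-h)\delta_0+h\delta_v$ with $h$ a
small multiple of $\delta$. This gives $F\leq\beta^2\xi(1)/2-c'\delta^2$ with
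$c'>0$, so $F$ is not twice differentiable. Theorem 1 is proved.

\medskip
{\it Typical and fine-tuned mixtures}.
In Theorem 2(i), almost surely all $c_p$ are positive and $\psi$ is not affine.
By Theorem 3 it is enough to show that almost surely every $\beta$ is regular or
simple, with $k=1$ in case (C).

On $[q_0,1]$ the minimizer is specified by $\beta$, by $q_1,\dots,q_n$, by $n$
slopes, and by $q_0$ if $q_0>0$. It satisfies $\varphi(q_i)=\varphi'(q_i)=0$ for
$i\geq1$, where $\varphi$ is integrated from $q_0$. If $q_0>0$, it also
satisfies $\psi(q_0)=y(q_0)$. There is thus one more unknown than there are
equations. Each of the following accidents imposes one more condition.
\begin{itemize}
\item There is an additional zero $w$, which adds one unknown and two equations.
\item We have $\psi=y$ at an isolated atom or at $w$.
\item At some $q_i$, the slope $\psi'$ equals the slope of an adjacent affine
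piece.
\item At some $q_i$ we have $\psi''=0$.
\item At $q_0$ we have $\psi'''=0$.
\end{itemize}
The non-strict forms of the inequalities in (R2), (R3) and (A)--(C) always hold,
because $\varphi\leq0$ and $y$ is concave. Hence a $\beta$ that we wish to
exclude involves either two failures of (R1)--(R3), or one failure together with
a further accident at the same point. In either case we retain two accidents.

Fix $n$, the two accidents, the ordering of the points, and whether $q_0=0$.
There are countably many such choices. Each equation can be solved for a
different one of the numbers $\xi^{(l)}(s)$, where $l\leq5$ and $s$ is one of
the points involved. Namely, $\varphi(s)=\varphi'(s)=0$ determine $\xi(s)$ and
$\xi'(s)$ for $s>q_0$, and a condition on $\psi^{(l)}(s)$ determines
$\xi^{(l+2)}(s)$ from lower derivatives. The system is triangular in these
numbers.

Choose $D$ large and fix the $c_p$ with $p>D$. By Hermite interpolation,
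varying $(c_2,\dots,c_D)$ changes all the numbers $\xi^{(l)}(s)$ independently,
apart from $\xi(0)=\xi'(0)=0$, which are never solved for. The equations
therefore have full rank. Their solutions form a manifold of dimension
$(D-1)+1-2=D-2$, whose projection on the $D-1$ coefficients has Lebesgue measure
zero. Fubini's theorem and a countable union give Theorem 2(i).

For Theorem 2(ii), let $\psi_0(q)=1-q/2$ and $r=1/2$. Choose a polynomial $Q$
close to $2\psi_0^{-3}$ in $C^2[0,1]$, and define the mixture by
\begin{equation}
\xi''(q)=\psi_0(q)^{-2}-h\,(q-r)^{k+2}Q(q).
\end{equation}
All Taylor coefficients of $\psi_0^{-2}$ are positive, so the same holds for
$\xi''$ when $h>0$ is small. Then $\psi=\psi_0+h(q-r)^{k+2}g(q)$, with $g$ close
to $1$ in $C^2$. Hence $\psi''$ is $(q-r)^k$ times a positive function. At
$\beta=3/2$, the function equal to $\psi$ on $[0,r]$ and to $\beta(1-q)$ above
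$r$ is concave, has a corner at $r$, and lies below $\psi$ on $(r,1]$. It is the
minimizer, and we are in case (C). The order is $2k+5$.

\medskip
{\it Conclusions}.
At a simple point the Parisi measure of a spherical model changes in one of
three ways. A new atom is born, an atom opens, or the end of a continuous part
passes through an inflection point of $\xi''^{-1/2}$. For the random mixtures of
Theorem 2 nothing else happens, and the orders are two, three and seven. The
$2+p$ model already displays all three mechanisms.

On the continuous FRSB--1-FRSB line the gap in the order parameter grows like
$\tau$, whereas the specific heat departs from its FRSB continuation only at
order $\tau^5$. A numerical search for this transition should therefore look at
overlaps rather than at the specific heat. For general mixtures we have not
classified the non-simple points. The end-point of the $2+p$ line shows that
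their exponents need not be integers.

\begin{thebibliography}{99}
\bibitem{KTJ}
J. M. Kosterlitz, D. J. Thouless and R. C. Jones,
Phys. Rev. Lett. {\bf 36}, 1217 (1976).
\bibitem{CS}
A. Crisanti and H.-J. Sommers, Z. Phys. B {\bf 87}, 341 (1992).
\bibitem{N}
Th. M. Nieuwenhuizen, Phys. Rev. Lett. {\bf 74}, 4289 (1995).
\bibitem{CL04}
A. Crisanti and L. Leuzzi, {\it The spherical $2+p$ spin glass model: an exactly
solvable model for glass to spin-glass transition},
Phys. Rev. Lett. {\bf 93}, 217203 (2004).
\bibitem{CL06}
A. Crisanti and L. Leuzzi, Phys. Rev. B {\bf 73}, 014412 (2006);
Phys. Rev. B {\bf 76}, 184417 (2007).
\bibitem{T}
M. Talagrand, {\it Free energy of the spherical mean field model},
Probab. Theory Relat. Fields {\bf 134}, 339 (2006).
\bibitem{AC}
A. Auffinger and W.-K. Chen, {\it On properties of Parisi measures},
Probab. Theory Relat. Fields {\bf 161}, 817 (2015).
\bibitem{CP}
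W.-K. Chen and D. Panchenko, {\it Temperature chaos in some spherical mixed
$p$-spin models}, arXiv:1608.02478.
\bibitem{JT}
A. Jagannath and I. Tobasco, {\it Bounding the complexity of replica symmetry
breaking for spherical spin glasses}, arXiv:1607.02134.
\bibitem{AZ}
A. Auffinger and Y. Zhou, {\it The spherical $p+s$ spin glass at zero
temperature}, arXiv preprint (2022).
\bibitem{Z}
Y. Zhou, {\it On the Gardner transition in the Ising pure $p$-spin glass II},
arXiv:2608.06523.
\bibitem{AL}
P. M. Aronow and P. Lopatto, {\it Replica symmetry breaking at arbitrary depth},
arXiv:2609.05317.
\bibitem{KM}
A. B. J. Kuijlaars and K. T.-R. McLaughlin,
Comm. Pure Appl. Math. {\bf 53}, 736 (2000).
\bibitem{C}
W.-K. Chen, {\it The Aizenman--Sims--Starr scheme and Parisi formula for mixed
$p$-spin spherical models}, Electron. J. Probab. {\bf 18}, no. 94 (2013).
\bibitem{BdB}
G. Birkhoff and C. de Boor, {\it Error bounds for spline interpolation},
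J. Math. Mech. {\bf 13}, 827 (1964).
\end{thebibliography}
\end{document}
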